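\documentclass[10pt,final,twocolumn]{IEEEtran}
\usepackage{amssymb,amsfonts,amsthm}
\usepackage[cmex10]{amsmath}
\usepackage{cite}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{assum}{Assumption}

\def\vp{\varphi}
\def\ve{\varepsilon}
\def\vk{\varkappa}
\newcommand{\R}{\mathbb R}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{A short proof of the dichotomy theorem for guiding vector field control of a unicycle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Kapitanyuk, Proskurnikov and Cao on \emph{guiding vector field} (GVF) control concerns a constant-speed unicycle that has to follow the zero set of a $C^2$ function in the plane. It states that the robot approaches either this path or the set of critical points of the function. We give a short, self-contained proof, based on comparing two angles. We keep two of the original assumptions: the tracking error can be small only near the path, and the gradient only near the critical set. The others, including the growth bound on the gradient, are not needed. The same comparison gives the invariant set of the original paper and, if the critical set is bounded, convergence to the path from that set. Two examples show the limits of these statements.
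\end{abstract}

\section{Introduction}

A common way to bring a vehicle to a curve is to prescribe a direction of motion at each point and to turn the vehicle towards it. The analysis is easy when the vehicle is exactly aligned with the prescribed field, since its deviation from the curve then decreases. A nonholonomic robot, however, is aligned only in the limit. Its deviation may grow for a while, its trajectory may be unbounded, and it may approach points where the field is undefined.

For straight lines and circles the method was analyzed by Nelson \emph{et al.}~\cite{NBMB}. Kapitanyuk, Proskurnikov and Cao~\cite{KPC} treated a general implicit planar curve. Their main result \cite[Theorem~1]{KPC} is a \emph{dichotomy}: under their non-degeneracy and growth assumptions, each closed-loop trajectory approaches the path or the critical set. They show that the heading error makes an integrable contribution to the derivative of a Lyapunov function. For this they weigh the exponential decay of the heading error against the growth of the gradient at infinity.

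Subsequent work has taken several directions. The dichotomy for the integral curves of the field was extended to three dimensions in~\cite{YC} and refined in~\cite{YLAC}. Imperfect alignment is handled in~\cite{YC} by local input-to-state stability. The recent paper~\cite{GMJA} has a short cascade argument for a different controller, assuming that the gradient is bounded away from zero along the trajectory. Critical points can also be removed by changing the field and adding a virtual coordinate~\cite{YMLC}. None of these results contains \cite[Theorem~1]{KPC}, and we know of no proof of it other than the original one.

In this paper we prove that theorem without estimating the accumulated effect of the heading error. The field makes some angle with the level curve through the robot's position. Whenever this angle exceeds the heading error, the robot crosses the level curves towards the zero level, however large or small the gradient is. This observation and the constant speed are all that is needed. Only Assumptions~1 and~3 of~\cite{KPC} are used; its Assumptions~2 and~4 and its condition~(5) are dropped.

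Section~\ref{sec:setup} fixes the model and the assumptions. The comparison of angles is made in Section~\ref{sec:field}. Section~\ref{sec:algor} deduces the dichotomy and then treats the invariant set. Section~\ref{sec:examples} contains two counterexamples, which the proofs do not use. Section~\ref{sec:discuss} compares the argument with earlier ones and credits its ingredients.

\section{Problem Setup}\label{sec:setup}

The model, the field and the controller are those of~\cite{KPC}, whose notation we keep.

\subsection{The robot}

The position $\bar r=(x,y)$ and the heading $\alpha$ obey
\begin{equation}\label{eq:robot}
\dot{\bar r}=u_r\bar m(\alpha),\quad \dot\alpha=\omega,\quad
\bar m(\alpha)=\begin{bmatrix}\cos\alpha\\ \sin\alpha\end{bmatrix},
\end{equation}
where the speed $u_r>0$ is constant and $\omega$ is the control.

\subsection{The path and the tracking error}

Let $\vp\in C^2(\R^2\to\R)$ and $\bar n=\nabla\vp$. The \emph{desired path} and the \emph{critical set} are
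\[
\mathcal P=\{\bar r:\vp(\bar r)=0\},\qquad \mathcal C_0=\{\bar r:\bar n(\bar r)=0\}.
\]
The \emph{tracking error} is $e=\psi\circ\vp$, where $\psi\in C^1(\R\to\R)$ is strictly increasing and $\psi(0)=0$. Along a trajectory we write $\vp(t)$ for $\vp(\bar r(t))$, and likewise for other functions.

\subsection{Technical assumptions}

We use the conventions $\inf\emptyset=\dist(\bar r,\emptyset)=+\infty$. The following are Assumptions~1 and~3 of~\cite{KPC}.

\begin{assum}\label{ass:e}
For each $\vk>0$,
\[
\inf\{|e(\bar r)|:\dist(\bar r,\mathcal P)\ge\vk\}>0.
\]
\end{assum}

\begin{assum}\label{ass:n}
For each $\vk>0$,
\[
\inf\{|\bar n(\bar r)|:\dist(\bar r,\mathcal C_0)\ge\vk\}>0.
\]
\end{assum}

\section{The Guiding Vector Field and Its Approach Angle}\label{sec:field}

Let $R(\theta)$ be the counterclockwise rotation by $\theta$. The vector $\bar\tau=R(-\pi/2)\bar n$ is tangent to the level curves of $\vp$. For a gain $k_n>0$, the GVF is the $C^1$ field
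\[
\bar m_d=\frac{\bar\tau-k_ne\bar n}{|\bar\tau-k_ne\bar n|}\quad\text{on }\R^2\setminus\mathcal C_0.
\]
The \emph{heading error} $\delta\in(-\pi;\pi]$ is defined by $\bar m(\alpha)=R(\delta)\bar m_d$. We compare it with the \emph{approach angle}
\[
\beta=\arctan(k_ne)\in(-\pi/2;\pi/2),
\]
which is an increasing function of $\vp$ and has the sign of $\vp$.

\begin{lem}\label{lem:angle}
Along any trajectory of~\eqref{eq:robot} that avoids $\mathcal C_0$, the following statements hold.
\begin{enumerate}
\item Whenever $\vp\ne0$,
\begin{equation}\label{eq:key}
\boxed{\frac{d}{dt}|\vp|\le-u_r|\bar n|\sin(|\beta|-|\delta|).}
\end{equation}
\item If $|\delta|\le b$ on $[t_1;t_2]$ and $|\beta(t_1)|\le b$, then $|\beta(t_2)|\le b$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
In the right-handed orthonormal basis $(\bar\tau/|\bar n|,\bar n/|\bar n|)$, the vector $\bar m_d$ has polar angle $-\beta$, so $\bar m(\alpha)$ has polar angle $\delta-\beta$. Hence
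\begin{equation}\label{eq:phidot}
\dot\vp=u_r\bar n^\top\bar m(\alpha)=u_r|\bar n|\sin(\delta-\beta).
\end{equation}
Multiplying by the common sign of $\vp$ and $\beta$ gives
\[
\frac{d}{dt}|\vp|=u_r|\bar n|\,(\pm\sin\delta\cos\beta-\cos\delta\sin|\beta|).
\]
Since $\pm\sin\delta\le\sin|\delta|$ and $\cos\beta>0$, this implies~\eqref{eq:key}.

For statement 2, suppose that $|\beta(t_2)|>b$, and let $s$ be the last time in $[t_1;t_2]$ with $|\beta(s)|\le b$. On $(s;t_2]$ we have $0<|\beta|-|\delta|<\pi/2$. There $\vp$ keeps its sign and, by~\eqref{eq:key}, moves towards zero. So does $\beta$, whence $|\beta(t_2)|\le|\beta(s)|\le b$, a contradiction.
\end{IEEEproof}

\section{The Path Following Controller and Its Convergence}\label{sec:algor}

\subsection{The steering law and existence of solutions}

Along a trajectory of~\eqref{eq:robot} that avoids $\mathcal C_0$, write $\bar m_d(t)=\bar m(\gamma(t))$ with $\gamma\in C^1$. By the chain rule, the rotation rate of the field is
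\[
\dot\gamma=\omega_d(\bar r,\alpha):=u_r\,[R(\pi/2)\bar m_d]^\top\frac{\partial\bar m_d}{\partial\bar r}\,\bar m(\alpha).
\]
The controller of~\cite{KPC} is $\omega=\omega_d-k_\delta\delta$ with $k_\delta>0$, which gives the closed loop
\begin{equation}\label{eq:closed}
\dot{\bar r}=u_r\bar m(\alpha),\qquad
\dot\alpha=\omega_d(\bar r,\alpha)-k_\delta\delta(\bar r,\alpha).
\end{equation}
A \emph{solution} on $[0;t_*)$ avoids $\mathcal C_0$ and satisfies~\eqref{eq:closed} at every $t$, with right derivatives at $t=0$. The next lemma collects routine facts, also stated in~\cite{KPC}. We prove it so that nothing is taken on trust.

\begin{lem}\label{lem:exist}
Each initial state with $\bar r(0)\notin\mathcal C_0$ determines a unique maximal solution of~\eqref{eq:closed}, defined on some $[0;t_*)$. Along it $\delta(t)=\delta(0)\exp(-k_\delta t)$. If $t_*<\infty$, then $\bar r(t)$ tends to a point of $\mathcal C_0$ as $t\to t_*$.
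\end{lem}
\begin{IEEEproof}
Put $\delta_*(t)=\delta(0)\exp(-k_\delta t)$ and normalize $\gamma$ by $\gamma(0)=\alpha(0)-\delta(0)$. On a solution, $\eta=\alpha-\gamma$ satisfies $\dot\eta=-k_\delta\delta$, and $\eta=\delta$ whenever $\eta\in(-\pi;\pi]$. For small $t>0$ we have $|\eta|<\pi$; when $\delta(0)=\pi$, this is because $\dot\eta(0)<0$. While this inequality lasts, $\eta=\delta_*$, so it never fails. Thus $\delta=\delta_*$ and
\begin{equation}\label{eq:planar}
\dot{\bar r}=u_rR(\delta_*(t))\,\bar m_d(\bar r),\qquad \alpha=\gamma+\delta_*.
\end{equation}
Conversely, \eqref{eq:planar} implies~\eqref{eq:closed} by substitution.

The equation for $\bar r$ in~\eqref{eq:planar} has a $C^1$ right-hand side on $\R\times(\R^2\setminus\mathcal C_0)$, so by the Picard--Lindel\"of theorem it has a unique maximal solution. If $t_*<\infty$, then $\bar r(t)$ has a limit because $|\dot{\bar r}|=u_r$. This limit lies in $\mathcal C_0$, since otherwise the solution could be continued.
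\end{IEEEproof}

\subsection{The dichotomy}

We now prove \cite[Theorem~1]{KPC}, with fewer assumptions.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{ass:e} and~\ref{ass:n} hold. Then every maximal solution of~\eqref{eq:closed}, defined on $[0;t_*)$, has at least one of the following properties:
\begin{enumerate}
\item $t_*=\infty$ and $\dist(\bar r(t),\mathcal P)\to0$ as $t\to\infty$;
\item $\dist(\bar r(t),\mathcal C_0)\to0$ as $t\to t_*$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
By Lemma~\ref{lem:exist} we may assume that $t_*=\infty$, and then $\delta\to0$. If $\beta\to0$, then $e\to0$, and Assumption~\ref{ass:e} gives property~1.

Otherwise there is $\ve>0$ such that $|\beta|>2\ve$ at arbitrarily large times. Choose $T$ with $|\delta|\le\ve$ on $[T;\infty)$. Statement~2 of Lemma~\ref{lem:angle}, with $b=2\ve$, forces $|\beta|>2\ve$ on the whole of $[T;\infty)$. By~\eqref{eq:key},
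\[
\frac{d}{dt}|\vp|\le-u_r|\bar n|\sin\ve\qquad(t\ge T),
\]
so $|\vp(t)|$ decreases to a finite limit.

Fix $\vk>0$. By Assumption~\ref{ass:n} there is $c>0$ such that $|\bar n|\ge c$ at distance at least $\vk$ from $\mathcal C_0$. If $t\ge T$ and $\dist(\bar r(t),\mathcal C_0)\ge2\vk$, the robot stays at distance at least $\vk$ from $\mathcal C_0$ for the next $\vk/u_r$ units of time, and therefore
\[
|\vp(t)|-|\vp(t+\vk/u_r)|\ge c\vk\sin\ve.
\]
The left-hand side tends to zero, so $\dist(\bar r(t),\mathcal C_0)<2\vk$ for all large $t$. As $\vk$ is arbitrary, property~2 holds.
\end{IEEEproof}

\begin{remark}
If $\mathcal C_0=\emptyset$, property~2 is impossible, so under Assumptions~\ref{ass:e} and~\ref{ass:n} all solutions converge to $\mathcal P$. This is \cite[Corollary~3]{KPC}.
\end{remark}

\begin{remark}
For $t_*=\infty$ the proof uses the controller only through $\delta\to0$. Under the same assumptions, the dichotomy thus holds for any trajectory of~\eqref{eq:robot} on $[0;\infty)$ that avoids $\mathcal C_0$ and whose heading error vanishes, however slowly.
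\end{remark}

\subsection{The invariant set}

Lemma~\ref{lem:angle} also yields the invariant set of \cite[Theorem~2]{KPC}. Put $e_c=\inf\{|e(\bar r)|:\bar r\in\mathcal C_0\}$ and
\[
\mathcal M=\{(\bar r,\alpha):|e|<e_c,\ |\delta|<\arctan(k_ne_c)\},
\]
where $\arctan(+\infty)=\pi/2$.

\begin{thm}\label{thm:inv}
A maximal solution of~\eqref{eq:closed} that starts in $\mathcal M$ exists for all $t\ge0$, stays in $\mathcal M$ and satisfies
\begin{equation}\label{eq:bound}
|e(t)|\le\max\{|e(0)|,\,k_n^{-1}|\tan\delta(0)|\}<e_c.
\end{equation}
If Assumptions~\ref{ass:e} and~\ref{ass:n} hold and $\mathcal C_0$ is bounded, then also $\dist(\bar r(t),\mathcal P)\to0$ as $t\to\infty$.
\end{thm}
\begin{IEEEproof}
Let $b=\max\{|\beta(0)|,|\delta(0)|\}$, so that $b<\arctan(k_ne_c)$. Lemma~\ref{lem:exist} gives $|\delta(t)|\le b$, and then Lemma~\ref{lem:angle} gives $|\beta(t)|\le b$. This proves~\eqref{eq:bound} and the invariance. By~\eqref{eq:bound} and the continuity of $e$, the curve $\bar r(t)$ has no limit point in $\mathcal C_0$. Hence $t_*=\infty$ by Lemma~\ref{lem:exist}. If the closed set $\mathcal C_0$ is bounded, property~2 of Theorem~\ref{thm:main} would produce such a limit point, so property~1 holds.
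\end{IEEEproof}

In \cite[Theorem~2]{KPC} the convergence is asserted without requiring $\mathcal C_0$ to be bounded. Section~\ref{subsec:valley} shows that it is false in that generality. Theorem~\ref{thm:main} has no such restriction.

\section{Examples}\label{sec:examples}

In both examples $\psi(s)=s$, the positive constants $u_r,k_n,k_\delta$ are arbitrary, and the robot approaches $\mathcal C_0$ instead of $\mathcal P$. All standing assumptions of~\cite{KPC} hold. Besides our two, these are $\dist(\mathcal P,\mathcal C_0)>0$, boundedness of $\psi'$, and the growth bound
\begin{equation}\label{eq:growth}
|\bar n(\bar r)|\le C\exp(\theta|\bar r|)\quad\text{for some }\theta\in(0;k_\delta),\ C>0.
\end{equation}

\subsection{Falling into the center of a circle}

Let $\vp=x^2+y^2-1$ and $\rho=|\bar r|$. Then $\mathcal C_0=\{0\}$, and~\eqref{eq:phidot} becomes $\dot\rho=-u_r\sin(\beta-\delta)$. Put
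\[
b=\arctan k_n,\quad c=\min\{\cos b,\tfrac1{\sqrt2}\},\quad T=k_\delta^{-1}\ln\tfrac43,
\]
and consider the non-empty open set of initial states with
\[
0<\rho(0)<\min\{1,cu_rT\},\qquad -\tfrac{3\pi}4<\delta(0)<-\tfrac{2\pi}3.
\]
For $t\le T$ we have $-3\pi/4<\delta<-\pi/2$, and for $0<\rho<1$ we have $-b<\beta<0$. Hence $\pi/2-b<\beta-\delta<3\pi/4$ and $\dot\rho\le-cu_r$. The robot therefore stays in the disc and reaches its center before time $T$.

The Hypothesis in \cite[Section~IV-C]{KPC} predicts convergence to $\mathcal P$ from almost every initial state, provided that $\mathcal C_0$ is finite and $e\nabla^2\vp$ has a negative eigenvalue at each of its points. Here $e\nabla^2\vp=-2I$ at the origin, so the Hypothesis fails for the system~\eqref{eq:closed}. The example says nothing about sampled or saturated versions of the controller.

\subsection{Escaping along a narrowing valley}\label{subsec:valley}

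Take $h\in C^\infty(\R\to\R)$ with $h(s)=s$ for $s\le1$, $h'>0$ on $(-\infty;2)$, and $h$ constant on $[2;\infty)$. Define
\[
\vp(x,y)=\begin{cases}h(2+x),&x<1,\\ h(1+x^{-1}+x^2y^2),&x>0.\end{cases}
\]
Both expressions equal $h(2)$ for $0<x<1$, so $\vp$ is smooth. The path is the line $x=-2$. The valley
\[
K=\{(x,y):x>0,\ x^{-1}+x^2y^2<1\}
\]
lies in $\{x>1,\ |y|<1/x\}$. Since $x^{-1}+x^2y^2$ has no critical points, $\mathcal C_0=\{x\ge0\}\setminus K$ and $e_c=h(2)$.

We have $\dist(\mathcal P,\mathcal C_0)=2$, and Assumption~\ref{ass:e} follows from $|\vp|\ge\min\{|x+2|,1\}$. The points at distance at least $\vk$ from $\mathcal C_0$ form the half-plane $x\le-\vk$ and a compact subset of $K$. On both sets $|\bar n|$ is bounded away from zero, which gives Assumption~\ref{ass:n}. Finally, $|\bar n|$ grows at most linearly, so~\eqref{eq:growth} holds.

A state with $\bar r(0)\in K$ and $\delta(0)=0$ belongs to $\mathcal M$. By the first part of Theorem~\ref{thm:inv}, its solution exists for all $t\ge0$. It cannot cross $\partial K\subset\mathcal C_0$, so it stays at distance at least $3$ from $\mathcal P$.

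\section{Discussion}\label{sec:discuss}

\subsection{The present proof vs. the earlier arguments}

The proof in~\cite{KPC} splits the derivative of $V=e^2/2$ into a term that is eventually non-positive and a perturbation. It shows that the perturbation is integrable, using~\eqref{eq:growth}, the bound on $\psi'$ and the exponential decay of $\delta$. It then deduces that the integral of the first term converges and that $V$ has a limit. A nonzero limit gives $\int_0^\infty|\bar n|\,dt<\infty$, and a separate lemma turns this into convergence to $\mathcal C_0$.

In~\eqref{eq:key} the two terms share the factor $|\bar n|$, so the sign of the right-hand side depends on the two angles alone. No improper integral, growth estimate or decay rate enters the proof of Theorem~\ref{thm:main}. The same Lemma~\ref{lem:angle} also replaces the separate argument that~\cite{KPC} gives for the invariant set.

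Three delicate points of the original proof disappear as well. First, $|\bar r(t)|$ can grow like $u_rt$, so the direct integrability estimate calls for $u_r\theta<k_\delta$ rather than $\theta<k_\delta$. Second, $\dot V$ contains the factor $\psi'$, which may vanish although $\psi$ is strictly increasing; we differentiate $\vp$ instead of $e$. Third, $\omega_d$ is in general only continuous, which is why we derive uniqueness from~\eqref{eq:planar}.

The later Lyapunov arguments \cite[Theorem~3]{YC} and \cite[Proposition~1]{GMJA} absorb the perturbation by Young's inequality. They rely on uniform non-degeneracy of the gradients, obtained by staying near the path in the first case and assumed in the second. This excludes the trajectories that come arbitrarily close to $\mathcal C_0$ with vanishing gradient, which a proof of the dichotomy has to handle.

\subsection{The origin of the ingredients}

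The statement of the dichotomy, the set $\mathcal M$ and the bound~\eqref{eq:bound} are due to~\cite{KPC}. Identity~\eqref{eq:phidot} is a trigonometric form of the expression for $\dot V$ found there. For a straight line it is the usual cross-track equation with an arctangent approach angle, as in~\cite{NBMB}. A barrier argument like statement~2 of Lemma~\ref{lem:angle} is used in~\cite{KPC} for the invariant set, though not for the dichotomy. The principle that the state decreases whenever it dominates the disturbance is standard in input-to-state stability~\cite{SW}. The last paragraph of the proof of Theorem~\ref{thm:main} is the classical device behind Barbalat's lemma, which also appears in \cite[Lemma~1]{KPC} and \cite[Proposition~2]{YC}. Our contribution is to notice that the barrier, applied at late times, makes $|\vp|$ eventually monotone unless $e\to0$, and so removes the perturbation estimate.

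\section{Conclusions}

The dichotomy theorem of~\cite{KPC} follows from one inequality between the approach angle and the heading error, under only two of its original assumptions. The same inequality gives the invariant set and, for a bounded critical set, convergence to the path from it. The second alternative of the dichotomy cannot be discarded as exceptional: even for a circle it occurs on an open set of initial states.

\begin{thebibliography}{9}

\bibitem{NBMB}
D.~R. Nelson, D.~B. Barber, T.~W. McLain, and R.~W. Beard, ``Vector field path following for miniature air vehicles,'' \emph{IEEE Trans. Robot.}, vol.~23, no.~3, pp. 519--529, 2007.

\bibitem{KPC}
Y.~A. Kapitanyuk, A.~V. Proskurnikov, and M.~Cao, ``A guiding vector-field algorithm for path-following control of nonholonomic mobile robots,'' \emph{IEEE Trans. Control Syst. Technol.}, vol.~26, no.~4, pp. 1372--1385, 2018. Statements and numbering refer to arXiv:1610.04391.

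\bibitem{YC}
W.~Yao and M.~Cao, ``Path following control in 3D using a vector field,'' \emph{Automatica}, vol.~117, 2020. Numbering refers to arXiv:1911.02304.

\bibitem{YLAC}
W.~Yao, B.~Lin, B.~D.~O. Anderson, and M.~Cao, ``Refining dichotomy convergence in vector-field guided path-following control,'' in \emph{Proc. European Control Conference}, 2021.

\bibitem{GMJA}
J.~P. van Gool, H.~G. de~Marina, B.~Jayawardhana, and S.~Ahmed, ``Flatness-based geometric path following via guiding vector fields,'' arXiv:2610.08486, 2026.

\bibitem{YMLC}
W.~Yao, H.~G. de~Marina, B.~Lin, and M.~Cao, ``Singularity-free guiding vector field for robot navigation,'' \emph{IEEE Trans. Robot.}, vol.~37, no.~4, pp. 1206--1221, 2021.

\bibitem{SW}
E.~D. Sontag and Y.~Wang, ``On characterizations of the input-to-state stability property,'' \emph{Syst. Control Lett.}, vol.~24, no.~5, pp. 351--359, 1995.

\end{thebibliography}

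\end{document}
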